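\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand\paragraph[1]{\vspace{8pt}\noindent\textbf{#1: }}

\title{A Short Proof of the Error Bound for Pessimistic Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pessimistic ranker subtracts an uncertainty penalty from the estimated value of each list and recommends the list that scores best. Cief, Kveton, and Kompan bounded its error by twice the penalty of the optimal list, in three click models. Their proof builds confidence intervals for all lists, one model at a time. We show that no confidence interval for a list is needed. One application of the mean value theorem, to the gap between the optimal and the chosen list, covers all three models. The shorter proof also repairs a constant. The original argument justifies confidence $1 - 2\delta$, whereas the theorem claims $1 - \delta$. We obtain the claimed confidence with the original penalty.
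\end{abstract}

\section{Introduction}
\label{sec:introduction}

Click logs say a lot about some items and very little about others. A ranker that trusts all of its estimates equally may therefore favor items that were merely lucky. \emph{Pessimism} guards against this by charging each item for its uncertainty. The main theorem of Cief et al.\ \cite[Theorem 3]{cief} states that the error of such a ranker depends only on how often the items of the optimal list were observed.

The original proof has four layers. It bounds the errors of items, proves a telescoping inequality for products, derives a confidence interval for every list in each of three click models, and passes these intervals to the usual chain of inequalities for pessimism. It also has a gap: its intervals are two-sided, but their failure probability is that of a single tail.

We work directly with the difference between two lists, and ask how much each item can distort it. Our contributions are:

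\begin{itemize}
  \item We replace the product inequality, the three model-specific derivations, and the confidence intervals for lists with one identity, whose terms are bounded by inspection.
  \item We prove the theorem with its stated constants. The identity tolerates a doubled error on one side of each estimate, and Markov's inequality shows that such an interval costs only one tail.
\end{itemize}

The only concentration result that we import is Hoeffding's bound on the moment generating function.

\section{Related Work}
\label{sec:related work}

\paragraph{Pessimistic Off-Policy Optimization}
The standard analysis of pessimism bounds the underestimation of the optimal policy and the overestimation of the chosen policy separately \cite{buckman,jin}. Cief et al.\ \cite{cief} applied it to ranking, and the algorithm and theorem below are theirs. The closest later work that we know is by Liu et al.\ \cite{liu}, who treat monotone and smooth combinatorial rewards. They analyze a different rule, which plugs lower bounds for items into the reward, and use wider intervals. Their result thus does not give the theorem considered here. From this literature we keep the idea that the penalty of the chosen action cancels its error.

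\paragraph{Combinatorial Bandits}
Telescoping of products is a standard tool in cascading bandits \cite{kveton}. We use a bound on partial derivatives instead, a condition that appears in Merlis and Mannor \cite{merlis}. Comparing two sets through the items on which they differ is familiar from combinatorial pure exploration \cite{chen}. Controlling the lower tail of the best arm and the upper tails of the others is classical \cite{auer}. In ranking, an item can belong to both lists with different weights, and then both of its tails matter.

\paragraph{Asymmetric Tail Bounds}
For variables with a given variance, a sufficiently lopsided interval obeys the same tail bound as a half-line \cite{selberg,pinelis}. This is proved by applying Markov's inequality to a square. Lemma~\ref{lem:item} applies that classical method to exponential moments. Slack in the one-sided sub-Gaussian bound is also known \cite{pinelis2}.

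\section{Setting}
\label{sec:setting}

We follow the notation of \cite{cief}. The sets of \emph{items} $\cE$ and \emph{contexts} $\cX$ are finite. A \emph{list} $A = (a_1, \dots, a_K)$ consists of $K$ distinct items. In context $X$, item $a$ has an unknown \emph{attraction probability} $\theta_{a, X} \in [0, 1]$. The \emph{value} of a list is $V(A, X) = f_A(\theta_X)$, where $\theta_X = (\theta_{a, X})_{a \in \cE}$ and $f_A$ is given by a click model (Section~\ref{sec:structured pessimism}). We fix an \emph{optimal list} $A_{*, X}$, a maximizer of $V(\cdot, X)$, before the data are drawn.

The data contain $n_{a, X}$ observations of item $a$ in context $X$, with average $\hat{\theta}_{a, X}$. As in \cite[Section 6]{cief}, these are i.i.d.\ Bernoulli variables with mean $\theta_{a, X}$. If $n_{a, X}$ is random, this is understood conditionally on $n_{a, X}$ (Appendix~\ref{app:parameters}). We need no independence between items or between contexts.

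\section{Pessimistic Optimization}
\label{sec:pessimistic optimization}

Fix $\delta \in (0, 1]$. The \emph{penalties} of an item and a list are
\begin{align*}
  c_{a, X} = \sqrt{\frac{\log(|\cE| |\cX| / \delta)}{2 n_{a, X}}}\,, \qquad
  c(A, X) = \sum_{a \in A} c_{a, X}\,.
\end{align*}
An unobserved item has an infinite penalty and an arbitrary estimate in $[0, 1]$. The estimated value of a list is $\hat{V}(A, X) = f_A(\hat{\theta}_X)$. The algorithm returns any list $\hat{A}_X$ that maximizes
\begin{align*}
  L(A, X) = \hat{V}(A, X) - c(A, X)\,.
\end{align*}

\section{Structured Pessimism}
\label{sec:structured pessimism}

The \emph{dependent-click model (DCM)} and the \emph{position-based model (PBM)} have values
\begin{align*}
  f_A(u) = 1 - \prod_{k = 1}^K \bigl(1 - (1 - \lambda_k) u_{a_k}\bigr)
  \qquad \text{and} \qquad
  f_A(u) = \sum_{k = 1}^K p_k u_{a_k}\,,
\end{align*}
respectively. The parameters $\lambda_k, p_k \in [0, 1]$ are known and may depend on the context. The \emph{cascade model (CM)} is the DCM with all $\lambda_k = 0$.

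The derivative in $u_{a_k}$ is $(1 - \lambda_k) \prod_{j \neq k} (1 - (1 - \lambda_j) u_{a_j})$ in the first case and $p_k$ in the second. So, on $[0, 1]^{\cE}$,
\begin{align}
  \frac{\partial f_A}{\partial u_a} \in [0, 1] \ \text{ if } a \in A\,, \qquad
  \frac{\partial f_A}{\partial u_a} = 0 \ \text{ if } a \notin A\,.
  \label{eq:slope}
\end{align}
We use nothing else about the models.

\section{Analysis}
\label{sec:analysis}

We state a bound for one item and then the main theorem. After that, we compare the argument with the original one. Both proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Lopsided concentration]
\label{lem:item}
Let $\hat{\theta}$ be the average of $n \geq 1$ i.i.d.\ variables in $[0, 1]$ with mean $\theta$. Let $\eta \in (0, 1/2]$ and $c = \sqrt{\log(1 / \eta) / (2 n)}$. Then each of the intervals $[-c, 2c]$ and $[-2c, c]$ contains $\theta - \hat{\theta}$ with probability at least $1 - \eta$.
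\end{lemma}

The long side of the interval matters only for items that belong to both the optimal and the chosen list. Such items are counted in two penalties, so they can afford twice the error.

\begin{theorem}[Error of the pessimistic list; Theorem 3 in \cite{cief}]
\label{thm:main}
In the CM, DCM, and PBM, with probability at least $1 - \delta$, every context $X \in \cX$ satisfies
\begin{align*}
  V(A_{*, X}, X) - V(\hat{A}_X, X)
  \leq 2 c(A_{*, X}, X)
  = 2 \sum_{a \in A_{*, X}} \sqrt{\frac{\log(|\cE| |\cX| / \delta)}{2 n_{a, X}}}\,.
\end{align*}
\end{theorem}

Lemma~\ref{lem:item} serves only to get the exact confidence level. The two-sided Hoeffding inequality and a union bound give $|\theta_{a, X} - \hat{\theta}_{a, X}| \leq c_{a, X}$ for all $a$ and $X$ with probability at least $1 - 2\delta$, and this event implies the one that we use. So confidence $1 - 2\delta$, which is what the original argument justifies, needs no lemma at all.

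The original route cannot reach $1 - \delta$ for all $\delta$, because Lemmas 1 and 2 of \cite{cief} are false as stated. The latter claims that $|\hat{V}(A, X) - V(A, X)| \leq c(A, X)$ for all $A$ and $X$, with probability at least $1 - \delta$. Take the CM with $K = 1$, one context, and $\delta = 0.74$. Let there be two items with attraction probability $1/2$, each observed twice, all independently. Since $2 / \delta < e$, both penalties are below $1/2$. Each estimate is off by $1/2$ with probability $1/2$, so the claim fails with probability $3/4 > \delta$. Either item alone refutes their Lemma 1 at $\delta = 0.37$. Theorem~\ref{thm:main} shows that their main conclusion is nevertheless correct.

\section{Conclusions}

We give a short proof of the error bound for pessimistic learning to rank. It linearizes the gap between two lists once, in place of estimating every list. This removes the product inequality and the separate treatment of click models, and it exposes the slack that yields the stated confidence. The proof applies unchanged to any differentiable value function that satisfies \eqref{eq:slope}. Like the original analysis, it assumes known position parameters and Bernoulli observations of attraction. It does not cover the bias that arises when examination has to be inferred from clicks.

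\appendix

\section{Learning Click Model Parameters}
\label{app:parameters}

The sampling assumption of Section~\ref{sec:setting} allows the random counts that occur in logs. Suppose that rounds are independent and that the examined positions are known, as they are in the CM. Whether a round has context $X$ and item $a$ is examined in it is decided before the attraction of $a$ is drawn. Given the set of such rounds, the clicks on $a$ in them are therefore i.i.d.\ Bernoulli with mean $\theta_{a, X}$. The same then holds given only their number $n_{a, X}$.

\section{Proofs of Pessimistic Optimization}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:item}]
Let $Z$ be $(\theta - \hat{\theta}) / c$ or its negative. Hoeffding's lemma \cite{hoeffding} states that $\E\, e^{s (\hat{\theta} - \theta)} \leq e^{s^2 / (8 n)}$ for all real $s$. With $s = \pm 2 \log(1 / \eta) / c$, it gives $\E\, \eta^{\pm 2 Z} \leq 1 / \eta$. So $W = (\eta^{1 + Z} - \eta^{2 - Z})^2$ satisfies
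\begin{align*}
  \E\, W \leq \eta - 2 \eta^3 + \eta^3 = \eta (1 - \eta^2)\,.
\end{align*}
If $Z \notin [-1, 2]$, one of the two powers in $W$ is above $1$ and the other is below $\eta^3$. Then $W \geq (1 - \eta^3)^2 \geq 1 - \eta^2$, because $2 \eta \leq 1$. By Markov's inequality, this has probability at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $|\cE| = 1$, there is only one list. Otherwise $\eta = \delta / (|\cE| |\cX|) \leq 1/2$. By Lemma~\ref{lem:item} and a union bound, with probability at least $1 - \delta$, all items and contexts satisfy
\begin{align}
  \theta_{a, X} - \hat{\theta}_{a, X} \in
  \begin{cases}
    [-2 c_{a, X},\, c_{a, X}] & \text{if } a \in A_{*, X}\,, \\
    [-c_{a, X},\, 2 c_{a, X}] & \text{if } a \notin A_{*, X}\,.
  \end{cases}
  \label{eq:event}
\end{align}
Assume this event, fix a context, and omit it from the notation. We may assume that $c(A_*)$ is finite. Then so is $c(\hat{A})$, since $L(\hat{A}) \geq L(A_*)$.

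Apply the mean value theorem to $f_{A_*} - f_{\hat{A}}$ on the segment from $\hat{\theta}$ to $\theta$. Its gradient $g$ at some point of the segment satisfies
\begin{align}
  V(A_*) - V(\hat{A})
  = \hat{V}(A_*) - \hat{V}(\hat{A}) + \sum_{a \in A_* \cup \hat{A}} g_a (\theta_a - \hat{\theta}_a)\,.
  \label{eq:identity}
\end{align}
We read off a bound on each term of the sum:
\begin{center}
\begin{tabular}{llll}
\toprule
Item $a$ is in & By \eqref{eq:slope} & By \eqref{eq:event} & Term is at most \\
\midrule
$A_*$ only & $0 \leq g_a \leq 1$ & $\theta_a - \hat{\theta}_a \leq c_a$ & $c_a$ \\
$\hat{A}$ only & $-1 \leq g_a \leq 0$ & $\theta_a - \hat{\theta}_a \geq -c_a$ & $c_a$ \\
both lists & $|g_a| \leq 1$ & $|\theta_a - \hat{\theta}_a| \leq 2 c_a$ & $2 c_a$ \\
\bottomrule
\end{tabular}
\end{center}
The sum is thus at most $c(A_*) + c(\hat{A})$. By the choice of $\hat{A}$, we have $\hat{V}(A_*) - \hat{V}(\hat{A}) \leq c(A_*) - c(\hat{A})$. Hence \eqref{eq:identity} is at most $2 c(A_*)$.
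\end{proof}

\end{document}
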